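# The Polynomial Cost of Last-Come-First-Served in Large Systems with Redundancy

Claude

*Autonomous unpublished manuscript*

**Abstract.** With exponential job sizes, the order of service does not affect the length of a single queue. With redundancy it does: numerical results put Last-Come-First-Served (LCFS) about 25% above First-Come-First-Served (FCFS) at high load. We ask whether this gap stays bounded, and show that it does not.

We consider the redundancy-$d$ model with $d\ge2$, i.i.d. exponential replicas, cancellation on completion and preemptive LCFS. For every load $\lambda<1$, we determine the limiting response time and queue length distributions as the number of servers grows. Both are expressed through one scalar convolution equation. If we then let $\lambda\to1$, the mean queue length is asymptotic to a constant times $(1-\lambda)^{-1/d}$, whereas it is logarithmic under FCFS. We also give explicit bounds for every load. For $d=2$, the limiting queue length satisfies $E[Q(Q+3)]=4\lambda/(1-\lambda)$, and its mean exceeds that of FCFS at every load.

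**Keywords:** redundancy; scheduling; LCFS; large-system limit; heavy traffic

## 1 Introduction

In the redundancy-$d$ model, a job joins $d$ randomly selected queues and leaves all of them when one replica completes. For i.i.d. exponential replicas, the model is well understood under FCFS. Its stationary distribution has a product form [5, 8]. The response time in a large system was computed in [8] under an independence conjecture, which was proved in [14]. The resulting mean queue length is logarithmic in $1/(1-\lambda)$.

Less is known for other disciplines. Stability was established for Processor Sharing and random order of service in [2], while LCFS is covered by Conjecture 1 of the survey [3]. The work closest to ours is that of Gast and Van Houdt [9], who showed numerically that the discipline affects the queue length and developed mean field and pair approximations. Their simulations indicate that these approximations are not asymptotically exact, and the error is largest for LCFS. For $d=2$ and $\lambda=0.95$, their pair approximation puts LCFS about 25% above FCFS.

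This suggests a question: **does LCFS cost only a constant factor, or does it destroy the logarithmic behavior that redundancy provides?** To our knowledge, no exact large-system result was available for LCFS. Our contributions, all for preemptive LCFS with i.i.d. exponential replicas, are as follows.

First, we find the exact limit as the number of servers tends to infinity (Theorem 1). The response time has tail $p(t)^d$, where

$$p(t)+(1-\lambda)\int_0^t p(s)\,ds+\lambda\int_0^t p(t-s)\,p(s)^d\,ds=1. \tag{1}$$

Any fixed number of queues become independent, and their distribution is explicit in terms of $p$. The proof also gives stability of every finite system with $\lambda<1$.

Second, we derive closed-form bounds on the limiting mean queue length $\bar q$ (Theorem 2). For $d=2$ they read

$$\frac\lambda2\Big(\sqrt{1+\tfrac8{1-\lambda}}-1\Big)\le\bar q\le\frac2{\sqrt{1-\lambda}}-2, \tag{2}$$

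and they come with an exact identity for the first two moments.

Third, we solve the heavy-traffic problem for the limiting system (Theorem 3). We prove that $\bar q\sim d\,c_d(1-\lambda)^{-1/d}$ with $d^{-1/d}\le c_d\le1$, and that the rescaled queue length has a non-degenerate limit. On intermediate time scales, the response time has a power tail with exponent $d/(d+1)$.

Finally, we deduce that $\bar q$ exceeds both the FCFS value and the mean field approximation by an unbounded factor as $\lambda\to1$ (Corollary 1).

Several tools are borrowed. The tree limit is an instance of the cavity method [6] and leads to a recursive distributional equation [1]. Busy-period arguments for LCFS with a given abandonment mechanism appear in [11]. The iteration in Appendix A comes from mode-coupling theory [7, 10], and Appendix C builds on the energy method for kernels of positive type [13].

Section 2 defines the model and Section 3 derives its limit. Sections 4 and 5 treat fixed load and heavy traffic. Section 6 compares the disciplines and Section 7 concludes.

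## 2 Model

### 2.1 The redundancy-$d$ model under LCFS

There are $n\ge d\ge2$ servers. Jobs arrive as a Poisson process of rate $\lambda n$, where $0<\lambda<1$. Each job places replicas at $d$ distinct servers chosen uniformly. Replica sizes are independent and exponential with mean 1, and a job departs when its first replica completes. As in [9], LCFS is preemptive, so each server works on its youngest job.

Equivalently, each server has a Poisson clock of rate 1. At a *tick*, the youngest job of that server leaves the system. A tick at an empty server is *lost*. The list of the server sets of the jobs present, in order of arrival, is an irreducible Markov chain.

We write $\varepsilon=1-\lambda$, $(f*g)(t)=\int_0^tf(t-s)g(s)\,ds$, and $\hat f$ for the Laplace transform of $f$. Powers of functions are pointwise, and $1*f$ is the primitive of $f$. A function on $(0,\infty)$ is *completely monotone* if it is the Laplace transform of a positive measure on $[0,\infty)$. This class is closed under products and finite pointwise limits.

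### 2.2 Only younger jobs matter

Let the arrivals and ticks be defined on the whole time axis. Denote by $\mathcal S_s$ the system that is empty at time $s$ and uses the events after $s$. Let $s+B_i(s)$ be the time of the first lost tick of server $i$ in $\mathcal S_s$.

**Lemma 1.** *Let $r<s$. The jobs of $\mathcal S_r$ that arrived after $s$ are at all times exactly the jobs of $\mathcal S_s$. A job that arrives at time $s$ with server set $e$ leaves $\mathcal S_r$ at time $s+\min_{i\in e}B_i(s)$.*

*Proof.* We use induction on the events after $s$. A tick at a server holding a job that arrived after $s$ removes the same job from both systems. Any other tick is lost in $\mathcal S_s$ and is available to the older jobs of $\mathcal S_r$. The job that arrived at time $s$ is the youngest of these, so the first such tick at one of its servers removes it. ∎

The response time of every job is therefore distributed as $T_n=\min_{i\le d}B_i(0)$.

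## 3 The exact large-system limit

The approximations of [9] describe a job by the current state of its queues, and these states become dependent over time. We describe it instead by the variables $B_i(s)$. They are defined in a system that does not contain the job, and they become independent as $n\to\infty$.

### 3.1 Derivation of the equation: transient regime

The *tree system* starts at time 0 with one empty server, the root. From its creation on, every server has ticks at rate 1 and arrivals at rate $d\lambda$. A job arriving at a server places its other replicas at $d-1$ newly created servers. The number of servers is a linear birth process, so it is finite at all times.

Let $Q(t)$ be the queue length of the root and $B$ the time of its first lost tick. Put $p(t)=\Pr(B>t)$.

**Lemma 2.** *Fix $k$ and $h$, and let $Q_i^n(h)$ be the queue length of server $i$ at time $h$ in $\mathcal S_0$. As $n\to\infty$, the pairs $(B_i(0)\wedge h,\,Q^n_i(h))$, $i\le k$, converge jointly in total variation to independent copies of $(B\wedge h,\,Q(h))$.*

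*Proof.* Mark servers $1,\dots,k$ at time 0. Call an arrival or a tick *relevant* if it involves a server that is already marked. When a relevant job arrives, mark all its servers.

Unmarked servers hold no relevant jobs. At a marked server, every relevant job is younger than every other job. Hence the relevant jobs evolve as if the other events were absent. Servers $1,\dots,k$ hold only relevant jobs.

Suppose $m$ servers are marked. Jobs whose only marked server is a given one arrive at rate $\lambda n\binom{n-m}{d-1}/\binom nd\to d\lambda$. Jobs with at least two marked servers arrive at rate $O(m^2/n)$. Since $k$ independent tree systems have finitely many servers at time $h$, the relevant events can be coupled to agree with them on $[0,h]$ with probability tending to 1. ∎

Lemma 1 also holds in the tree. Unless the root serves it first, a job that arrives at the root at time $s$ leaves at time $s+A$, where $A$ is the minimum of $B_j(s)$ over its $d-1$ new servers. These servers are the roots of independent copies of the tree. Thus **the root is exactly a single LCFS queue with abandonment**. Its patience times are i.i.d. with tail $p^{d-1}$, and they are independent of its arrivals and ticks.

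For $z\in[0,1]$, let $u_z(t)=E[z^{Q(t)};B>t]$, so that $u_1=p$. We condition on the first event at the root. If it is a tick, the tick is lost. If it is an arrival with patience $A$, we measure time from that instant and let $(Q',B')$ describe the younger jobs. This is a copy of $(Q,B)$ independent of $A$. No tick is lost during the next $t$ time units in exactly two cases:

1. $B'>t$. The queue length is then $Q'(t)+1[A>t]$.
2. $B'\le t$ and $A>B'$. The tick at time $B'$ serves the first job and empties the root, which starts afresh.

Therefore

$$u_z(t)=e^{-(1+d\lambda)t}+d\lambda\int_0^te^{-(1+d\lambda)(t-s)}v(s)\,ds,$$

where

$$v(t)=u_z(t)\big[1-(1-z)p(t)^{d-1}\big]+\int_{[0,t]}u_z(t-s)\,p(s)^{d-1}\Pr(B\in ds).$$

In particular, $u_z$ and $p$ are Lipschitz. With $g=-(p^d)'$, we obtain almost everywhere

$$u_z'=-u_z-d\lambda(1-z)p^{d-1}u_z+\lambda\,g*u_z .$$

Integrating and using $1*g=1-p^d$ gives

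$$u_z+(\varepsilon+\lambda p^d)*u_z=1-d\lambda(1-z)\;1*(p^{d-1}u_z). \tag{3}$$

For $z=1$ this is (1). Its Laplace transform is

$$\hat p(s)=\frac1{s+\varepsilon+\lambda s\,\widehat{p^d}(s)}. \tag{4}$$

Equation (1) shows that $p$ is integrable, so letting $s\to0$ gives $E[B]=\int_0^\infty p=1/\varepsilon$. Transforming (3) and using (4) gives

$$u_z=p+d\lambda(z-1)\;p*(p^{d-1}u_z). \tag{5}$$

**Lemma 3.** *The function $p$ is the only bounded measurable solution of (1), and it is completely monotone.*

The proof is in Appendix A.

### 3.2 Steady-state analysis

To pass to the steady state, we need control of the response time that is uniform in $n$. The following estimate is proved in Appendix B.

**Lemma 4.** *For $n\ge d$ and $h\ge1$,*

$$\int_h^\infty\Pr(T_n>t)\,dt\le\varepsilon^{-4}\Big(\frac{64}h+\frac{16\ln n+40}n\Big).$$

**Theorem 1.** *Let $d\ge2$ and $0<\lambda<1$. The system is positive recurrent for every $n\ge d$. As $n\to\infty$, we have $\Pr(T_n>t)\to p(t)^d$, and the stationary mean queue length converges to*

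$$\bar q=d\lambda\int_0^\infty p(t)^d\,dt .$$

*The stationary queue lengths of any fixed number of servers converge in distribution to independent copies of a variable $Q$. Its generating function is the entire function $1+\sum_{k\ge1}b_k(z-1)^k$, where*

$$b_k=E\binom Qk=(d\lambda)^k\int_{0=t_0<t_1<\dots<t_k}\ \prod_{i=1}^kp(t_i-t_{i-1})\,p(t_i)^{d-1}\,dt_1\cdots dt_k. \tag{6}$$

*Proof.* We use Loynes' backward construction. By Lemma 1, the jobs of $\mathcal S_{-h}$ at time 0 are those that arrived after $-h$ and whose response time exceeds their age. These response times do not depend on $h$, so the set of jobs increases with $h$.

The expected size of the limiting set is $\lambda nE[T_n]$, which is finite by Lemma 4. The state at time 0 is thus almost surely constant for large $h$. It follows that the chain is positive recurrent, that the limiting state is stationary, and that its mean queue length is $d\lambda E[T_n]$.

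Lemma 2 gives $\Pr(T_n>t)\to p(t)^d$, and Lemma 4 then gives convergence of the means.

In the tree, $Q(t)$ regenerates at lost ticks. The cycle length $B$ has a density and mean $1/\varepsilon$. By the limit theorem for regenerative processes [4, Theorem VI.1.2], $Q(t)$ converges in distribution to a variable $Q$ whose law is the cycle average:

$$E[z^Q]=\varepsilon\int_0^\infty u_z(t)\,dt.$$

In the finite system, the stationary queue length of a server differs from its value in $\mathcal S_{-h}$ with probability at most $d\lambda\int_h^\infty\Pr(T_n>t)\,dt$. Letting first $n\to\infty$ and then $h\to\infty$, Lemmas 2 and 4 give convergence to independent copies of $Q$.

Finally, put $\mathcal Kf=p*(p^{d-1}f)$. Iterating the linear Volterra equation (5) gives $u_z=\sum_{k\ge0}(d\lambda(z-1))^k\mathcal K^kp$. As $\int p=1/\varepsilon$, the number $\varepsilon(d\lambda)^k\int\mathcal K^kp$ is the right-hand side of (6). It is at most $(d\lambda/\varepsilon)^k/k!$, because the integrand in (6) is at most $\prod_ip(t_i)$. We may therefore integrate term by term, and the resulting series is entire. ∎

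## 4 Explicit results for every load

### 4.1 Bounds and a moment identity

**Theorem 2.** *For $d\ge2$ and $0<\lambda<1$,*

$$\bar q\Big(1+\frac{\bar q}d\Big)^{d-1}\ge\frac\lambda{1-\lambda}\qquad\text{and}\qquad\bar q\le d\big((1-\lambda)^{-1/d}-1\big). \tag{7}$$

*For $d=2$, the bounds (2) hold, and*

$$E[Q(Q+3)]=\frac{4\lambda}{1-\lambda}. \tag{8}$$

*Proof.* Let $I=1*p$, $M=1*p^d$ and $\tau=M(\infty)=\bar q/(d\lambda)$.

*Upper bound.* As $p$ decreases, $p*p^d\ge pM$. Hence (1) gives $p(1+\lambda M)\le1-\varepsilon I$. Raising this to the power $d-1$ and multiplying by $p$ yields

$$(1+\lambda M)^{d-1}M'\le(1-\varepsilon I)^{d-1}I'.$$

Integration over $(0,\infty)$ gives $((1+\lambda\tau)^d-1)/\lambda\le1/\varepsilon$, that is, $(1+\lambda\tau)^d\le1/\varepsilon$.

*Lower bound.* By (4) and Hölder's inequality, for every $s>0$,

$$\big(\varepsilon+s(1+\lambda\tau)\big)^{-d}\le\hat p(s)^d\le\tau\Big(\frac{d-1}{ds}\Big)^{d-1}.$$

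The choice $s=(d-1)\varepsilon/(1+\lambda\tau)$ gives $\tau(1+\lambda\tau)^{d-1}\ge1/(d\varepsilon)$. This proves (7).

*Lower bound for $d=2$.* By Lemma 3, $p(t)^2=E[e^{-t/\xi}]$ for a positive variable $\xi$ with mean $\tau$. With $\beta=1/\tau$, Jensen's inequality gives

$$\widehat{p^2}(s)=E\Big[\frac{\xi}{1+s\xi}\Big]\le\frac1{s+\beta}.$$

By (4), it follows that for all $s>0$,

$$\hat p(s)\ge\hat f(s):=\frac{s+\beta}{s^2+(1+\beta)s+\varepsilon\beta}.$$

The denominator has one negative root on each side of $-\beta$, so $f$ is a positive combination of two decaying exponentials. The last inequality therefore implies $\int f(p-f)\ge0$. Hence

$$\tau=\int_0^\infty p^2\ge\int_0^\infty f^2=\frac{\varepsilon+\beta}{2\varepsilon(1+\beta)}.$$

This rearranges to

$$2\tau^2+\tau\ge1/\varepsilon, \tag{9}$$

which is the lower bound in (2).

*The identity.* For $d=2$, equations (6) and (1) give

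$$E\binom Q2=4\lambda^2\int_0^\infty p\,(p*p^2)=4\lambda\int_0^\infty p\,(1-\varepsilon I-p)=\frac{2\lambda}\varepsilon-2\bar q.$$

Since $E[Q]=b_1=\bar q$, this is (8). ∎

### 4.2 Model validation

Table 1 compares (2) with the LCFS simulations reported in [9]. At each load, the mean field approximation lies below our lower bound.

| $\lambda$ | Mean field [9] | Lower bound | Simulation [9] | Upper bound |
|---|---|---|---|---|
| 0.5 | 0.7789 | 0.7808 | 0.7918 | 0.8284 |
| 0.7 | 1.4730 | 1.4910 | 1.5450 | 1.6515 |
| 0.9 | 3.3377 | 3.6000 | 3.9415 | 4.3246 |

*Table 1. Mean queue length under LCFS for $d=2$. The simulations use $n=10^5$.*

The same data allow a check of (8). For $\lambda=0.5$, the tables of [9] list the mean and the probabilities of lengths 1, 2, 3 and 5, while length 0 has probability $1/2$. Write $x(x+3)=13x-24+(x-4)(x-6)$ and omit the small positive contribution of the last product for $x\ge7$. The simulated values then give $3.9993$, against the exact value $4$.

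## 5 Heavy traffic

### 5.1 The rescaled equation

Put $a=1/(d+1)$. For $\delta>0$, define

$$P_\delta(t)=\frac1\delta\,p\Big(\frac t{\lambda\delta^{d+1}}\Big),\qquad\theta=\frac\varepsilon{\lambda\delta^d}.$$

Equation (1) becomes $\delta P_\delta+(\theta+P_\delta^d)*P_\delta=1$. Because $P_\delta$ decreases, this implies

$$P_\delta(t)\le t^{-a}\qquad\text{and}\qquad\theta\,tP_\delta(t)\le1. \tag{10}$$

Setting $\delta=0$ leads to

$$(\theta+P^d)*P=1\quad\text{on }(0,\infty). \tag{11}$$

Solutions of (11) are unbounded at 0, and Gronwall's inequality no longer gives uniqueness. Appendix C proves it by an energy argument.

**Lemma 5.** *For $d\ge2$ and $\theta\ge0$, equation (11) has at most one completely monotone solution.*

Consider any sequence of pairs $(\lambda,\delta)$ with $\delta\to0$ and $\theta\to\theta_0<\infty$. By (10) and Helly's theorem, every subsequence has a further subsequence along which $P_\delta$ converges pointwise on $(0,\infty)$. The limit is completely monotone by Lemma 3. It solves (11) with parameter $\theta_0$ by dominated convergence, using (10) and $da<1$.

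Lemma 5 now shows that **$P_\delta$ converges pointwise to the unique completely monotone solution of (11) with parameter $\theta_0$.**

### 5.2 Queue length and response time

**Theorem 3.** *Fix $d\ge2$. The equation $(1+P^d)*P=1$ has a unique completely monotone solution $P$, and $c_d=\int_0^\infty P^d$ lies in $[d^{-1/d},1]$. As $\lambda\to1$, the limiting system of Theorem 1 has the following properties.*

*(i) The mean queue length satisfies $\bar q\sim d\,c_d\,(1-\lambda)^{-1/d}$.*

*(ii) The variable $(1-\lambda)^{1/d}Q$ converges, in distribution and with all moments, to a non-constant variable $X$ with*

$$E[X^k]=k!\,d^k\int_{0=t_0<t_1<\dots<t_k}\ \prod_{i=1}^kP(t_i-t_{i-1})\,P(t_i)^{d-1}\,dt_1\cdots dt_k. \tag{12}$$

*(iii) If also $t\to\infty$ and $t(1-\lambda)^{(d+1)/d}\to0$, the response time tail satisfies*

$$p(t)^d\sim\Big(\frac{\sin(\pi/(d+1))}{\pi t}\Big)^{d/(d+1)}.$$

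*Proof.* Choose $\delta=(\varepsilon/\lambda)^{1/d}$, so that $\theta=1$. By Section 5.1, the solution $P$ exists and $P_\delta\to P$. A change of variables in (6) gives

$$\delta^kb_k=d^k\int_{0=t_0<t_1<\dots<t_k}\ \prod_{i=1}^kP_\delta(t_i-t_{i-1})\,P_\delta(t_i)^{d-1}\,dt_1\cdots dt_k.$$

By monotonicity, the integrand is at most $\prod_iP_\delta(t_i-t_{i-1})^d$. By (10), $P_\delta(t)^d\le\min(t^{-da},t^{-d})$, which is integrable on $(0,\infty)$. Dominated convergence shows that $k!\,\delta^kb_k$ tends to the right-hand side of (12), and that this limit is at most $k!\,(dc_d)^k$.

The case $k=1$ is (i). Inserting it into (7) gives the bounds on $c_d$.

Factorial moments of order below $k$ are $o(\delta^{-k})$, so $E[(\delta Q)^k]$ also tends to the right-hand side of (12). The bound $k!\,(dc_d)^k$ ensures that these moments determine a distribution, and the method of moments gives convergence in distribution. As $P$ is strictly decreasing, $P*P^d>P\,(1*P^d)$. Hence

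$$E[X^2]=2d^2\int_0^\infty P^{d-1}(P*P^d)>2d^2\int_0^\infty P^d\,(1*P^d)=(dc_d)^2=E[X]^2.$$

This proves (ii).

For (iii), choose instead $\delta=(\lambda t)^{-a}$. Then $\delta\to0$, $\theta\to0$ and $p(t)=\delta P_\delta(1)$. For $\theta=0$, the solution of (11) is $x\mapsto(\sin(\pi a)/(\pi x))^a$, because

$$\int_0^x(x-s)^{-a}s^{a-1}\,ds=\frac{\pi}{\sin(\pi a)}.$$

Thus $P_\delta(1)\to(\sin(\pi a)/\pi)^a$, which gives (iii). ∎

The first scaling also shows where the long queues come from. A fraction of order $1-\lambda$ of the jobs stay for a time of order $(1-\lambda)^{-(d+1)/d}$. The product of these two quantities is the order of $\bar q$.

## 6 Influence of the service discipline

Under FCFS, the limiting response time has tail $(\lambda+\varepsilon e^{(d-1)t})^{-d/(d-1)}$ [8, 14]. The corresponding mean queue length is $\bar q_{\rm FCFS}=d\lambda\tau_F$, where

$$\tau_F=\int_0^1\frac{x^{d-1}\,dx}{1-\lambda x^{d-1}}=\sum_{k\ge0}\frac{\lambda^k}{d+k(d-1)}.$$

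The mean field approximation [9, Theorem 1] is the probability distribution

$$q(x)=\varepsilon\prod_{\ell=1}^x\frac{d\lambda}{1+\lambda\ell(d-1)/\bar q_{\rm MF}},$$

where $\bar q_{\rm MF}$ is its mean.

**Corollary 1.** *For fixed $d\ge2$, both $\bar q/\bar q_{\rm FCFS}$ and $\bar q/\bar q_{\rm MF}$ tend to infinity as $\lambda\to1$. For $d=2$, we have $\bar q>\bar q_{\rm FCFS}$ for every $\lambda\in(0,1)$.*

*Proof.* The series for $\tau_F$ gives $\bar q_{\rm FCFS}\sim\frac d{d-1}\ln(1/\varepsilon)$. If $\lambda\ge3/4$ and $\ell\le\bar q_{\rm MF}/4$, the $\ell$-th factor of $q(x)$ is at least $12d/(13+3d)\ge24/19$. Since $q(x)\le1$, it follows that $\bar q_{\rm MF}=O(\ln(1/\varepsilon))$. Theorem 3(i) now gives the first claim.

For $d=2$, the coefficient of $\lambda^k$ in $2\tau_F^2+\tau_F$ is

$$\sum_{i+j=k}\frac2{(i+2)(j+2)}+\frac1{k+2}.$$

Since $(i+2)(j+2)=ij+2(k+2)$, this coefficient is at most 1, and strictly less for $k\ge2$. Hence $2\tau_F^2+\tau_F<1/\varepsilon$, and (9) gives $\tau>\tau_F$. ∎

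Table 2 shows the size of the effect. At $\lambda=0.95$, the guaranteed gap already exceeds the 25% suggested by the pair approximation.

| $\lambda$ | 0.9 | 0.95 | 0.99 | 0.999 |
|---|---|---|---|---|
| Lower bound | 1.15 | 1.28 | 1.85 | 3.73 |
| Upper bound | 1.39 | 1.62 | 2.47 | 5.18 |

*Table 2. Bounds on $\bar q/\bar q_{\rm FCFS}$ for $d=2$, obtained from (2).*

## 7 Conclusions and future work

With i.i.d. exponential replicas and preemptive LCFS, the large redundancy-$d$ system reduces to the single equation (1). Its queues grow as $(1-\lambda)^{-1/d}$, between the order $(1-\lambda)^{-1}$ without redundancy and the logarithmic order under FCFS. The discipline thus changes the order of magnitude of the gain from redundancy.

We have characterized and bounded $c_d$, but we have no closed form for it. The comparison with FCFS at every load is proved only for $d=2$. Our heavy-traffic results take $n\to\infty$ first, and joint limits in $n$ and $\lambda$ are left open.

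## A Proof of Lemma 3

The difference of two bounded solutions satisfies $|p-\tilde p|\le K\,(1*|p-\tilde p|)$ for some constant $K$. It vanishes by Gronwall's inequality. It remains to construct a bounded completely monotone solution, which we do by the method of [7, 10].

Let $\mathcal M$ be the set of finite convex combinations of the functions $e^{-\beta t}$ with $\beta>0$, and start from $p_0(t)=e^{-t}$. Given $p_k\in\mathcal M$, write $p_k^d=\sum_{j=1}^Jw_je^{-\beta_jt}$ with positive weights and distinct rates. Consider

$$\Phi(s)=s+\varepsilon+\lambda\sum_{j=1}^J\frac{w_js}{s+\beta_j}.$$

Its poles cut the real line into $J+1$ intervals. On each of them, $\Phi$ has positive derivative and runs from $-\infty$ to $+\infty$. Also, $\Phi>0$ on $[0,\infty)$. Thus $\Phi$ has $J+1$ simple negative zeros, and by its degree it has no others.

The residues of $1/\Phi$ are positive and sum to $\lim_{s\to\infty}s/\Phi(s)=1$. Hence $1/\Phi=\hat p_{k+1}$ for some $p_{k+1}\in\mathcal M$, which satisfies

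$$p_{k+1}+(\varepsilon+\lambda p_k^d)*p_{k+1}=1.$$

For $\Delta_k=|p_{k+1}-p_k|$, subtraction gives $\Delta_k\le1*\Delta_k+d\,(1*\Delta_{k-1})$. By Gronwall's inequality, $\Delta_k\le de^h\,(1*\Delta_{k-1})$ on $[0,h]$, so $\Delta_k\le(dhe^h)^k/k!$ there. The sequence therefore converges locally uniformly. Its limit is completely monotone, is bounded by 1 and solves (1). ∎

## B Proof of Lemma 4

Fix $t\ge1$, and let $W_i$ be the number of lost ticks of server $i$ in $\mathcal S_0$ during $(0,t]$. Every tick that is not lost removes a job. By symmetry, $E[W_i]\ge\varepsilon t$.

The arrivals and ticks in $(0,t]$ form a Poisson process whose intensity $\mu$ has total mass at most $2nt$. Let $D_xF$ be the change in a functional $F$ when one point $x$ is added. The Poincaré inequality [12, Theorem 18.7] states that, for square-integrable $F$,

$$\operatorname{Var}F\le E\int(D_xF)^2\mu(dx).$$

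**The effect of one event.** We claim that

$$\sum_i|D_xW_i|\le1. \tag{13}$$

Call two states *adjacent* if one consists of the other and one extra job. An added arrival makes the original and modified systems adjacent. An added tick either does the same, or is lost and leaves the states equal.

Common arrivals preserve adjacency. A common tick has the same effect in both systems, unless it removes the extra job from the larger one. In that case there are two possibilities. Either the smaller system removes another job and the states remain adjacent, or it loses the tick and the states become equal forever. So at most one tick is lost in only one of the systems, which proves (13).

Summing the Poincaré inequality over $i$ and using symmetry gives $\operatorname{Var}W_i\le2t$.

**A bound for moderate $t$.** Put $m=\varepsilon t/2$ and $Y=\frac1n\sum_i(1-W_i/m)^+$. Chebyshev's inequality gives

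$$E[Y]\le\Pr(W_1<m)\le\frac8{\varepsilon^2t}.$$

By (13), $|D_xY|\le1/(nm)$, so $\operatorname{Var}Y\le8/(\varepsilon^2nt)$. The number $Z$ of servers with $W_i=0$ is at most $nY$. As $d\ge2$,

$$\Pr(T_n>t)\le\Pr(W_1=W_2=0)=\frac{E[Z(Z-1)]}{n(n-1)}\le E[Y^2]\le\varepsilon^{-4}\Big(\frac{64}{t^2}+\frac8{nt}\Big). \tag{14}$$

**A bound for large $t$.** Let $F=W_1-E[W_1]$. Then $|D_x(F^2)|\le2|F|+1$, so the Poincaré inequality applied to $F^2$ gives

$$E[F^4]\le4t^2+2nt(16t+2)\le40nt^2.$$

By Markov's inequality,

$$\Pr(T_n>t)\le\Pr(W_1=0)\le\frac{40n}{\varepsilon^4t^2}. \tag{15}$$

The lemma follows by integrating (14) for $h\le t\le n^2$ and (15) for $t\ge n^2$. ∎

## C Proof of Lemma 5

Let $P_1$ and $P_2$ be completely monotone solutions of (11). Monotonicity gives $P_i(t)\le t^{-a}$. Convexity then gives $t|P_i'(t)|\le2P_i(t/2)\le4t^{-a}$.

Put $U=P_1-P_2$ and $V=P_1^d-P_2^d$. These functions have the same sign, and $|V|\le d\,t^{-(d-1)a}|U|$. Since $da=1-a$, we have

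$$|V(t)|\le t^{a-1},\qquad U(t)V(t)\ge\frac1d\,t^{1-2a}V(t)^2. \tag{16}$$

**A linear relation.** The transform of (11) is $1/\hat P_i=\theta+s\,\widehat{P_i^d}$. Subtracting the two equations gives $\hat U=-s\hat P_1\hat P_2\hat V$. The function

$$(P_1*P_2)(t)=t\int_0^1P_1(tx)\,P_2(t(1-x))\,dx$$

tends to 0 as $t\to0$, because $2a<1$. Differentiating under the integral shows that its derivative $j$ satisfies $|j(t)|\le Kt^{-2a}$ for a constant $K$. Therefore $\hat j=s\hat P_1\hat P_2$, and almost everywhere

$$U=-j*V. \tag{17}$$

**Positivity.** Let $\arg s=\vartheta\in[0,\pi/2)$. By complete monotonicity, $\hat P_i(s)$ is a positive mixture of the numbers $1/(s+x)$ with $x\ge0$. Its argument thus lies in $[-\vartheta,0]$, so $|\arg\hat j(s)|\le\vartheta$. By conjugation, $\operatorname{Re}\hat j\ge0$ throughout the right half-plane.

For real bounded $\phi$ with compact support in $(0,\infty)$ and for $\sigma>0$, Plancherel's theorem gives

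$$\int_0^\infty e^{-2\sigma t}\phi\,(j*\phi)\,dt=\frac1{2\pi}\int_{\mathbb R}\operatorname{Re}\hat j(\sigma+i\omega)\,|\hat\phi(\sigma+i\omega)|^2\,d\omega\ge0.$$

Letting $\sigma\to0$ shows that $\int\phi\,(j*\phi)\ge0$.

**Removing the singularity.** Multiply (17) by $\phi=V1_{(r,R)}$ and integrate. Discarding the nonpositive term $-\int\phi\,(j*\phi)$ and letting $R\to\infty$, we obtain

$$\int_r^\infty UV\,dt\le K\int_r^\infty\!\int_0^r\frac{|V(t)|\,|V(s)|}{(t-s)^{2a}}\,ds\,dt. \tag{18}$$

Define

$$w(x)=e^{(1-a)x}|V(e^x)|,\qquad H(v)=\int_v^\infty\big(2\sinh(y/2)\big)^{-2a}\,dy\quad(v\ge0).$$

By (16), $0\le w\le1$. Since $0<2a<1$, the function $H$ is bounded and decays exponentially.

Substitute $t=e^x$, $s=e^y$ and $r=e^\rho$ in (18). The integrand on the right becomes $w(x)w(y)\,(2\sinh((x-y)/2))^{-2a}$. Using (16) on the left and $w(x)\le1$ on the right gives

$$\int_\rho^\infty w(x)^2\,dx\le dK\int_{-\infty}^\rho w(y)\,H(\rho-y)\,dy. \tag{19}$$

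The right-hand side is at most $dK\|H\|_1$ for every $\rho$, so $w\in L^2(\mathbb R)$. By the Cauchy–Schwarz inequality, it is also at most $dK\|H\|_2\,\|w\|_{L^2(-\infty,\rho)}$, which tends to 0 as $\rho\to-\infty$. Hence (19) forces $w=0$, and $P_1=P_2$. ∎
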